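# The Maximal Code Size of the Low-Noise Deletion Channel to Within One Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the binary deletion channel with input length $n$, deletion probability $\delta$ and a fixed target frame error probability, in the range $(\ln n)^A/n\le\delta\le(\ln n)^{-A}$, where $A$ is an absolute constant. For small $\delta$, this covers all lengths from slightly above $1/\delta$ to $\exp(\delta^{-1/A})$. We prove achievability and converse bounds on the logarithm of the code size whose gap tends to $0.833$ bit as $n\to\infty$, uniformly in this range. Both can be evaluated in time polynomial in $n$, and they contain the third-order term $\ln(n\delta)$. In the same range, the greedy codes of Morozov and Duman are optimal in size within a factor $e+o(1)$, and a known block boundary is worth $\frac12\ln(2\pi e n\delta)+o(1)$ nats. The reference output distribution and the input distribution are both obtained by running the channel with a negative deletion probability.

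## I. Introduction

Storage systems with synchronization errors, such as DNA storage, use blocks of limited length. Their natural benchmark is the largest code size $\mathbf M$ for a given length and frame error rate (FER). A lower bound on $\mathbf M$ is an achievability bound (AVB), and an upper bound is a converse bound (CVB).

For a discrete memoryless channel, $\ln\mathbf M$ is known accurately. It obeys the normal approximation [2], [3], with a third-order term of at most $\frac12\ln n$ when the dispersion is positive [4]. Under regularity conditions, Moulin [5] located it within a few nats, and within one nat for weakly symmetric channels.

For the deletion channel, most results concern the capacity [6]. It has been bounded using side information [7], expanded for small $\delta$ [8], [9], and recently computed within a hundredth of a bit per symbol [10]. At finite length, random coding bounds for related channels have been estimated by simulation [11].

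Morozov and Duman [1] gave a layer-oriented converse bound (LO-CVB), based on maximal embedding numbers, and a greedy AVB. Both take exponential time, so for long inputs their CVB reveals block boundaries to the receiver. Their bounds are far apart. They identify the choice of the reference output distribution as a central difficulty, and they expect the greedy AVB to be nearly tight.

In this paper, we close the gap to less than one bit *per codeword*, asymptotically, in the low-noise range stated in the abstract. In that range we also confirm the expectation about greedy codes and quantify two sources of looseness in the LO-CVB. We know of no published estimate of $\ln\mathbf M$ with bounded error for this channel when the expected number of deletions grows.

We first replace the logarithm of the embedding number by a sum of local terms. We then invert the channel on such sums. This yields a Markov reference distribution under which all inputs have essentially the same mean information density. A second inversion yields an input distribution which produces this reference. Local limit theorems, given the input and given the output, then determine the constant terms.

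Several ingredients come from earlier work. Solving for capacity by inverting the channel matrix is due to Muroga [12], and Cheraghchi [13] used related dual solutions for run-length channels. Deletions have been inverted on substring statistics in trace reconstruction [14]. Local posteriors of the deletion pattern appear in [10]. Our CVB is a form of the meta-converse [3], [15], with extra reference mass for atypical inputs in the spirit of [4]. Barman and Fawzi [16] analyzed greedy and random codes through the coverage function (2) below. Euler's constant, which is our gap in nats, also appears for random codes on the Gaussian channel [17].

Section II states the results. Section III constructs the two distributions, and Section IV studies the information density. Sections V and VI prove the CVB and the AVBs. Section VII compares them with the LO-CVB.

## II. Background and Main Results

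### A. Notation and Channel Model

Logarithms are natural. The channel $W$ deletes each symbol of a binary word $x$ independently with probability $\delta$. We write $D$ for the set of deleted positions, $K=|D|$, $Y=x\setminus D$, and $p(D)=\delta^K(1-\delta)^{|x|-K}$. The embedding number $\binom xy$ counts the sets $D$ with $x\setminus D=y$.

Let $\mathbf M(n,\delta,\varepsilon)$ be the largest size of a length-$n$ code with average FER at most $\varepsilon$. Let $C_N$ be the maximal mutual information for inputs of length $N$, and let $C=\lim C_N/N$ be the capacity.

Throughout, $\varepsilon\in(0,1)$ is fixed and
$$
(\ln n)^A/n\le\delta\le(\ln n)^{-A}.\tag{1}
$$
Put $\kappa=n\delta$ and $L=2\lceil40\ln n\rceil$. All asymptotic statements refer to $n\to\infty$ and are uniform in $\delta$ and in the words involved. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$.

We write $\tilde O(f)$ for $O(f\ln^c n)$, where $c$ is absolute and does not depend on $A$. We take $A$ so large that the finitely many terms $\tilde O(\delta^{1/2})$ and $\tilde O(\kappa^{-1/4})$ which arise below tend to zero.

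Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, let $G$ be a standard normal variable, and put $z=\Phi^{-1}(1-\varepsilon)$. Let $R$ be the length of the run containing a given position of a fair binary sequence, so that $\Pr[R=\ell]=\ell2^{-\ell-1}$. Put
$$
\mu=\mathbb E\ln R\approx0.893,\qquad\sigma^2=\operatorname{Var}\ln R\approx0.418,\qquad\lambda=\ln(2/\delta)-\mu .
$$

### B. Known Bounds

Under maximum likelihood decoding, a code $\mathcal C$ has success probability $\tau(\mathcal C)/|\mathcal C|$, where
$$
\tau(\mathcal C)=\sum_y\max_{c\in\mathcal C}W(y|c).\tag{2}
$$
The greedy procedure of [1] repeatedly adds a word which increases $\tau$ the most.

We use two facts about the capacity. By [7],
$$
C_N-\ln(N+1)\le NC\le C_N .\tag{3}
$$
By [9], for every $c<3$ and an explicit constant $A_2\approx1.678$,
$$
C=\ln2-\delta(\lambda+1)+A_2\delta^2\ln2+O(\delta^c).\tag{4}
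$$

### C. Main Results

**Theorem 1.** There are an absolute constant $A$ and a quantity $V=V(n,\delta)$, independent of $\varepsilon$, for which the following holds in the range (1). Fix $\varepsilon\in(0,1)$ and put
$$
B=nC-z\sqrt{nV}+\ln(2\pi\sigma n\delta)-\frac{z^2-1}{6}\,\lambda+\frac{z^2+1}{2}.
$$

(a) With Euler's constant $\gamma=0.577\ldots$,
$$
B-\gamma-o(1)\le\ln\mathbf M(n,\delta,\varepsilon)\le B+o(1).
$$

(b) With any tie-breaking rule, the greedy procedure produces a code of size at least $e^{B-1-o(1)}$ and FER at most $\varepsilon$.

(c) We have $V=\delta(\lambda^2+\sigma^2)+\tilde O(\delta^2+\delta/\sqrt n)$. The number $B$ can be computed within $o(1)$ in $n^{O(1)}$ operations.

Since $\gamma/\ln2<0.833$, the largest number of message bits is, for large $n$, one of two explicit consecutive integers.

If in addition $n\le\delta^{-c}$ for a fixed $c<3$, then (4) and part (c) give $B$ in closed form within $o(1)$. If instead $\delta=n^{-o(1)}$, the terms after $z\sqrt{nV}$ add up to $(1+o(1))\ln n$, which is twice the memoryless value.

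**Theorem 2.** In the range (1), $C_n=nC+\frac12\ln(2\pi e\,n\delta)+o(1)$.

## III. The Reference Distribution

### A. A Local Substitute for the Embedding Number

Let $|x|=N$ and fix $D$. For a position $j$, let $u=x_j^N$, and let $v$ be the word of surviving symbols of $u$. Choose an embedding of $v$ in $u$ uniformly at random. Let $r_j^*$ be the probability that it treats position $j$ as $D$ does, that is, keeps it or deletes it. By the chain rule,
$$
\prod_jr_j^*=1\Big/\binom xY.
$$

Define $r_j$ in the same way, with one change. If $|u|\ge2L$ and $|v|\ge L$, first replace $v$ by $v_1^L$, and replace $u$ by its shortest prefix containing $v_1^L$ as a subsequence.

Put $s_j=4\ln n$ if $N-j+1\ge2L$ and more than $L$ positions of $[j,j+2L)$ are deleted. Otherwise put $s_j=\min\{-\ln r_j,\,4\ln n\}$. Let
$$
S(x,D)=\sum_js_j.
$$

A *repeat* in $y$ is a pair of increasing sequences of positions $(a_h)$ and $(b_h)$, $1\le h\le L/2$, with $a_h<b_h$ and $y_{a_h}=y_{b_h}$. We also require that the two sequences together skip at most $L/40$ positions between consecutive terms.

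**Proposition 1.**

(a) The term $s_j\in[0,4\ln n]$ is a fixed function of the restriction of $(x,D)$ to $[j,j+2L)\cap[1,N]$. It vanishes if this window has no deletion. In particular, $S\le L^2K/10$.

(b) If $D$ is one position in a run of length $\ell\le L$, then $S=\ln\ell$.

(c) If $N\le n^2$, then $\sum_{D:\,x\setminus D=y}e^{-S}\le1+O(n^{-2})$ for all $x$ and $y$.

(d) If $N\le n^2$, then for every $x$,
$$
\Pr\Big[S\ne\ln\tbinom xY\text{ and $Y$ has no repeat}\Big]=O(n^{-2}).
$$

*Proof.* Part (a) follows from the definition.

For (c), fix $x$, $y$ and the deletions before $j$. These determine $u$ and $v$, so the two possible values of $r_j$ sum to one. Since $e^{-s_j}\le r_j+n^{-4}$, summing over the positions from last to first gives the bound $(1+2n^{-4})^N$.

Call an index $h$ of $v$ *forced* if all embeddings of $v$ in $u$ send it to the same position. We claim that $r_j=r_j^*$ if some $h\le L$ is forced. Every embedding counted in $r_j$ extends to an embedding of all of $v$, so it also sends $h$ to that position. Both families of embeddings are therefore products of a part before $h$ and a part after $h$. Their first factors coincide and decide whether position $j$ is used. This proves the claim.

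In (b), the embeddings differ only in which symbol of the run is deleted. So whenever truncation takes place, either the first index or the first index after the run is forced. Also $r_j^*\ge1/\ell$. Hence $S=\ln\ell$.

For (d), we discard two events. First, given $x$ and $Y$, the set $D$ is uniform among the compatible sets, so $\Pr[\exists j:r_j^*<n^{-4}]=O(n^{-2})$. Second, an interval of length $m\ge L$ has more than $m/200$ deletions with probability at most $(2\delta^{1/200})^m$. The union of these events is negligible.

Outside these events, $S\ne\ln\binom xY$ implies that, for some $j$, truncation takes place and no $h\le L$ is forced. Let $f^-\le f^+$ be the leftmost and rightmost embeddings of $v$ in $u$. Let $J\ge L$ be maximal such that $f^-<f^+$ on $[1,J]$.

These two embeddings and the true one all map $[1,J]$ into one prefix of $u$. This prefix ends just before the forced image of $J+1$, or is all of $u$ if $J=|v|$. Its length is $J+d$, where the number of true deletions in it satisfies $d\le J/199$.

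For $J'\ge J-2d$ indices $h\le J$, both $f^-(h)$ and $f^+(h)$ survive. Their ranks among the survivors form two increasing sequences $a_h<b_h$ in $[1,J]$, with $v_{a_h}=v_{b_h}$ and at most $4d$ skips in total. There are at least $J'/L$ disjoint blocks of $L/2$ consecutive terms. One of them has at most $4dL/J'\le4L/197$ skips, and it is a repeat in $Y$. ∎

### B. Inverting the Channel

Put $\bar\delta=-\delta/(1-\delta)$, so that $(1-\delta)(1-\bar\delta)=1$. Let $f$ be a function on words of length $r\le8L$, and write $\|f\|=\max|f|$. Let $\Sigma f(x)$ be the sum of $f$ over all length-$r$ windows of $x$. On words of length $r+L$, define
$$
f^\dagger(y)=(1-\bar\delta)^r\sum_{1=j_1<\dots<j_r\le r+L}\bar\delta^{\,j_r-r}f(y_{j_1}\cdots y_{j_r}).
$$

**Proposition 2.** We have $f^\dagger(y)=f(y_1^r)+O(L\delta)\|f\|$. For $|x|\le n^2$,
$$
\mathbb E[\Sigma f^\dagger(Y)\mid x]=\Sigma f(x)+O(L)\|f\|.
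$$

*Proof.* For real $a$, put $W_aF(x)=\sum_Da^{|D|}(1-a)^{|x|-|D|}F(x\setminus D)$. The identity $W_aW_b=W_{1-(1-a)(1-b)}$ holds for probabilities. Being polynomial, it holds for all $a$ and $b$. Thus $W_\delta W_{\bar\delta}\Sigma f=\Sigma f$.

Summing over the positions which form a window of the output gives
$$
W_{\bar\delta}\Sigma f(y)=(1-\bar\delta)^r\sum_{j_1<\dots<j_r}\bar\delta^{\,d}f(y_{j_1}\cdots y_{j_r}),\qquad d=j_r-j_1+1-r .
$$
There are at most $r^d$ terms with given $j_1$ and $d$, which proves the first claim. Removing the terms with $d>L$ or $j_1>|y|-r-L+1$ changes the sum by $O(L)\|f\|$ and leaves $\Sigma f^\dagger(y)$. ∎

For $|u|=2L$, let $\psi(u)$ be the mean of $s_1$ when $u$ is transmitted. Then $\|\psi\|$ and $\|\psi^\dagger\|$ are $\tilde O(\delta)$.

Define a matrix $\mathsf T$ indexed by the words of length $3L$. Put $\mathsf T(u,u')=e^{\psi^\dagger(u)}$ if $u'$ arises from $u$ by dropping the first symbol and appending one symbol, and put $\mathsf T(u,u')=0$ otherwise. Let $\rho$ be its Perron eigenvalue and $\mathsf r$ its right Perron eigenvector.

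Our reference distribution $Q$ is the stationary binary Markov source of order $3L$ with state transitions $\mathsf T(u,u')\mathsf r(u')/(\rho\,\mathsf r(u))$. It gives mass one to each output length, that is, to each layer in the sense of [1]. With $h_2$ the binary entropy in nats, define
$$
\imath=\ln p(D)+S(x,D)-\ln Q(Y),\qquad C_*=(1-\delta)\ln\rho-h_2(\delta).
$$
We also write $\jmath(x,y)=\ln(W(y|x)/Q(y))$. Thus $\imath=\jmath$ whenever $S=\ln\binom xY$.

**Proposition 3.**

(a) We have $\ln\rho=\ln2+\tilde O(\delta)$ and $\ln Q(y)=\Sigma\psi^\dagger(y)-|y|\ln\rho+\tilde O(\delta)$.

(b) For every $x$ with $|x|\le n^2$, we have $\mathbb E[\imath\mid x]=|x|C_*+\tilde O(\delta)$.

(c) Let $F$ be a function on words of length $w$ which changes by at most one when a bit is flipped. Then $Q(|F-\mathbb E_QF|>t)\le2e^{-ct^2/(wL^2)}$ for an absolute $c>0$.

(d) For $w\le n^2$, the words of length $w$ with a repeat have $Q$-probability $O(n^{-6})$.

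*Proof.* Exactly one path of length $3L$ joins any two states, so all entries of $\mathsf T^{3L}$ are $e^{\tilde O(\delta)}$. Hence $\rho^{3L}=2^{3L}e^{\tilde O(\delta)}$, and both Perron eigenvectors are constant up to factors $e^{\tilde O(\delta)}$. Multiplying the transition probabilities gives (a).

By Propositions 1 and 2, both $\mathbb E[S\mid x]$ and $\mathbb E[\Sigma\psi^\dagger(Y)\mid x]$ equal $\Sigma\psi(x)+\tilde O(\delta)$. They cancel in $\mathbb E[\imath\mid x]$, which gives (b).

For (c), we use a standard coupling argument (cf. [18]). Given any past, the next $3L$ symbols are nearly uniform. Two futures can thus be coupled so that each block of $3L$ symbols agrees with probability at least $1/2$, after which they agree forever. The Doob martingale of $F$ therefore has increments $O(L)$, and Azuma's inequality applies.

For (d), there are at most $n^4(41e)^{L/40}$ choices for the positions of a repeat. Each choice prescribes $L/2$ symbols in terms of earlier ones, so it has probability at most $0.6^{L/2}$. The product is at most $n^4e^{-0.13L}$. ∎

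Two consequences will be used often. By (a), deleting a symbol multiplies $Q$ by $2e^{\tilde O(\delta)}$, and flipping one multiplies it by $e^{\tilde O(\delta)}$. Also,
$$
Q(uvu')=Q(uv)Q(vu')/Q(v)\qquad(|v|\ge3L).\tag{5}
$$
So if two groups of edits are separated by $3L$ untouched symbols, their effects on $Q$ multiply.

### C. The Matching Input Distribution

The next estimate is a one-dimensional case of Dobrushin's inductive cluster expansion [19].

**Proposition 4.** Let $a(E)$, $E\subseteq[1,N]$, be complex weights with $a(\emptyset)=1$ and $|a(E)|\le\beta^{|E|}$, where $\beta=O(\delta)$. Suppose that $a(E\cup E')=a(E)a(E')$ whenever $\max E+3L<\min E'$. Then $Z=\sum_Ea(E)$ is nonzero, and
$$
\ln Z=\sum_ja(\{j\})+O(NL\delta^2).
$$
This branch of the logarithm is real for real weights, and is analytic in any parameters in which the weights are analytic. If two such systems agree on all sets disjoint from a set $I$, their values of $\ln Z$ differ by $O(\delta|I|)$.

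*Proof.* Put $r=3L$ and $Z(U)=\sum_{E\subseteq U}a(E)$. We show by induction on $|U|$ that, for $j\in U$, the ratio $Z(U)/Z(U\setminus j)$ is within $2\beta$ of one.

Call $\Gamma$ a cluster if its consecutive elements differ by at most $r$, and let $\bar\Gamma$ be its $r$-neighborhood. Then
$$
Z(U)=Z(U\setminus j)+\sum_{\text{clusters }\Gamma:\ j\in\Gamma\subseteq U}a(\Gamma)Z(U\setminus\bar\Gamma).
$$
At most $kr^{k-1}$ clusters of size $k$ contain $j$, and each has $|\bar\Gamma|\le3rk$. By induction, $Z(U\setminus\bar\Gamma)/Z(U\setminus j)=e^\theta$ with $|\theta|\le9\beta rk$. Since $\beta r\to0$,
$$
Z(U)/Z(U\setminus j)=1+a(\{j\})+O(\beta^2r),
$$
which closes the induction.

Define $\ln Z$ by adding the sites one at a time and summing the principal logarithms of the ratios. Swapping two consecutive sites leaves the sum unchanged, since the change is both small and a multiple of $2\pi\mathrm i$. So the order is irrelevant. Adding the sites of $I$ last proves the final claim. ∎

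For $|x|=m$, define
$$
P(x)=(1-\delta)^{-m-1}\sum_{u_0,\dots,u_m}\bar\delta^{\,|u_0|+\dots+|u_m|}\,Q(u_0x_1u_1\cdots x_mu_m),
$$
where the $u_j$ range over all words. For a word $y$, and for pairs $(x,D)$ *of any length* with $x\setminus D=y$, define
$$
\Pi_y(x,D)=(1-\delta)P(x)p(D)/Q(y).
$$

**Proposition 5.**

(a) $P$ is a probability distribution on the words of each length, and each $\Pi_y$ is a probability distribution.

(b) If $X\sim P$ has length $N\le n^2$, then $\Pr[Y=y]\le Q(y)/(1-\delta)$ and $\Pr[\imath\ne\jmath]=O(n^{-2})$.

(c) $C=C_*+O(n^{-2}\ln n)$.

*Proof.* Apply Proposition 4 with the $m+1$ gaps of $x$ as sites. Let $a(E)$ be the sum of the terms whose nonempty words $u_j$ occupy exactly $E$, divided by $Q(x)$. Each inserted symbol contributes a factor $O(\delta)$, and (5) gives multiplicativity. Hence $P(x)>0$. Since $Q$ has mass one on each length,
$$
\sum_{|x|=m}P(x)=(1-\delta)^{-m-1}(1-\bar\delta)^{-m-1}=1.
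$$

Let $\mathbb S$ be the strip $|\operatorname{Im}u|,|\operatorname{Im}v|\le L^{-2}$. Substituting the definition of $P$ gives, on $\mathbb S$,
$$
\sum_{x,D}\Pi_y(x,D)e^{\mathrm iuK+\mathrm ivS}=\sum(-1)^{K'}\Big(\frac\delta{1-\delta}\Big)^{K+K'}\frac{Q(y')}{Q(y)}\,e^{\mathrm iuK+\mathrm ivS(x,D)}.\tag{6}
$$
The right side runs over all ways of inserting words into the gaps of $y$, with each inserted symbol marked *real* or *virtual*. The $K$ real symbols alone produce $(x,D)$. Together with the $K'$ virtual symbols they produce $y'$.

The series converges absolutely by Proposition 1(a). At $u=v=0$, switching the mark of the first inserted symbol cancels all terms except the empty one. The sum is then one, which proves (a).

The first claim of (b) holds because $\Pr[Y=y]=Q(y)\Pi_y(|x|=N)/(1-\delta)$. The second then follows from Propositions 1(d) and 3(d).

For (c), Proposition 1(c) and Jensen's inequality give $\mathbb E[\jmath\mid x]\le\mathbb E[\imath\mid x]+O(n^{-2})$. Use the output distribution $\Pr[K=N-|y|]\,Q(y)$ in the dual bound on mutual information. This gives
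$$
C_N\le NC_*+H(K)+o(1).\tag{7}
$$
For $X\sim P$, part (b) and $S\le4N\ln n$ give
$$
C_N\ge NC_*-\mathbb E\ln\frac{P_Y(Y)}{Q(Y)}-O(Nn^{-2}\ln n)-o(1),\tag{8}
$$
where $P_Y$ is the law of $Y$. At $N=n^2$ these yield $C_N=NC_*+O(\ln n)$, and (3) finishes the proof. ∎

## IV. The Information Density

### A. Typical Inputs and the Variance

From now on, transmitted words have length $n$. Write $\imath=\sum_j\imath_j$, where
$$
\imath_j=s_j+\ln\delta\quad(j\in D),\qquad \imath_j=s_j+\ln(1-\delta)-\ln\frac{Q(x_jy')}{Q(y')}\quad(j\notin D).
$$
Here $y'$ is the word of survivors after position $j$. Let $\tilde\imath_j$ be the same quantity with $y'$ restricted to the window $[j,j+4L)$. By (5), $\tilde\imath_j=\imath_j$ for all $j$, outside an event of negligible probability.

On inputs of length $8L$, define
$$
\mathsf v=\operatorname{Var}\tilde\imath_1+2\sum_{j=2}^{4L}\operatorname{Cov}(\tilde\imath_1,\tilde\imath_j).
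$$
Given the input, each $\tilde\imath_j$ is $\tilde O(1)$ and is constant outside an event of probability $O(L\delta)$. Therefore
$$
\|\mathsf v\|=\tilde O(\delta),\qquad V_x:=\operatorname{Var}(\imath\mid x)=\Sigma\mathsf v(x)+\tilde O(\delta).\tag{9}
$$
Put $\bar f=(1-\delta)\mathbb E_Qf^\dagger$. We define the quantity in Theorem 1 by
$$
V=\bar{\mathsf v}.
$$

All tables used for $C_*$ and $V$ have size $2^{O(L)}=n^{O(1)}$ and can be filled by enumeration. Power iteration with the nearly constant matrix $\mathsf T^{3L}$ finds the Perron data at a geometric rate. Together with Proposition 5(c), this proves the complexity claim in Theorem 1(c).

For $\ell\le L$, let $f_\ell$ indicate that the middle symbol of a word of length $2L+1$ lies in a run of length $\ell$. Propositions 2 and 3(a) give $\bar f_\ell=\Pr[R=\ell]+\tilde O(\delta)$. With maxima over $f\in\{\mathsf v/\|\mathsf v\|,f_1,\dots,f_L\}$, define
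$$
\Delta(x)=\max_f\frac{|\Sigma f(x)-n\bar f|}{\sqrt n},\qquad\Delta'(y)=\max_f\frac{\big|\Sigma f^\dagger(y)-|y|\,\mathbb E_Qf^\dagger\big|}{\sqrt n}.
$$
Call $x$ *typical* if $\Delta(x)\le L^6$. Put $\Omega(y)=\exp(\Delta'(y)^2/L^5)$ if $\Delta'(y)\ge L^6/2$, and $\Omega(y)=0$ otherwise.

**Proposition 6.** The following quantities are negligible:

(a) $\sum_{|y|\le n}Q(y)\Omega(y)$;

(b) $\Pr[\Delta'(Y)<\Delta(x)/2\mid x]$, for atypical $x$;

(c) the probability that $X\sim P$ is atypical.

*Proof.* Flipping or deleting one symbol changes each $\Sigma f^\dagger$ by $O(L)$. On each length, Proposition 3(c) thus gives $Q(\Delta'\ge t)\le O(L)e^{-ct^2/L^4}$ for $t\ge1$. This implies (a).

By Proposition 2 and McDiarmid's inequality for the independent deletions, $|\Delta'(Y)-\Delta(x)|\le L^2$ outside a negligible event. This implies (b). Part (c) follows from (a), (b) and Proposition 5(b). ∎

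### B. A Local Limit Theorem

Consider a pair $(K,T)$ with $K$ integer-valued and characteristic function $\chi$. Suppose that on $\mathbb S$ the function $\chi$ has an analytic logarithm, vanishing at the origin, with
$$
\ln\chi(u,v)=\kappa\big(e^{\mathrm iu}\,\mathbb ER^{\mathrm iv}-1\big)+\tilde O(\kappa\eta)(1+|v|),\qquad\eta=O\big((\ln n)^{-A/2}\big).\tag{10}
$$
For a point $(k,t)$, put
$$
G_1=\frac{k-\mathbb EK}{\sqrt\kappa},\qquad G_2=\frac{t-\mathbb ET-\mu(k-\mathbb EK)}{\sigma\sqrt\kappa}.
$$
Also put $\omega=\varphi(z)/(\lambda\sqrt\kappa)$. This will be the change in FER caused by one nat of code size.

**Proposition 7.** Assume (10). The following statements hold uniformly in $k$ and $t$.

(a) We have $\Pr[K=k]=(\varphi(G_1)+o(1))/\sqrt\kappa$. For fixed $h>0$,
$$
\Pr[K=k,\ T\in[t,t+h]]=\frac{h\varphi(G_1)\varphi(G_2)+o(1)}{\sigma\kappa}.
$$

(b) $\Pr[K=k,\ T\in[t,t+1]]=O(e^{-|G_2|}/\kappa)$.

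(c) The variable $\Xi=T-K\ln(2/\delta)$ has variance $\varsigma^2=\kappa(\lambda^2+\sigma^2)+\tilde O(\kappa\eta)$. For bounded $b$,
$$
\Pr\big[\Xi-\mathbb E\Xi\le-z\varsigma-\lambda(z^2-1)/6+b\big]=\varepsilon+\omega(b+o(1)).
$$

*Proof.* Fix $H$ and consider real $|u|\le\pi$, $|v|\le H$. The function $\mathbb E[1-\cos(u+v\ln R)]$ has a positive definite Hessian at the origin. It vanishes nowhere else, since $R$ takes the values $1,2,3$ and $\ln3/\ln2$ is irrational.

By Cauchy's estimates, the derivatives of the error term in (10), up to order four, are $\tilde O(\kappa\eta)$. The real part of this term has zero value and zero gradient at the origin. Hence
$$
|\chi(u,v)|\le e^{-c_H\kappa(u^2+v^2)}.\tag{11}
$$
The same derivative bounds show that $(G_1,G_2)$, evaluated at $(K,T)$, tends to a standard normal vector.

For (a), we follow Stone's method [20]. Let $f$ be integrable with compactly supported Fourier transform. Fourier inversion and dominated convergence, justified by (11), give
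$$
\mathbb E[1_{K=k}f(T-t)]=\frac{\varphi(G_1)\varphi(G_2)\int f+o(1)}{\sigma\kappa}.
$$
The indicator of an interval lies between two such functions with arbitrarily close integrals, which proves the second formula. The first follows by inversion in $u$ alone.

For (b), tilt the law by $e^{\pm G_2}$. This shifts $(u,v)$ by an imaginary vector of size $O(\kappa^{-1/2})$. By Taylor's formula, the normalizing constant is $O(1)$. The tilted law satisfies (10) on a strip of half the width, with $\eta+\kappa^{-1/2}$ in place of $\eta$. The proof of (a) bounds the tilted probability by $O(1/\kappa)$. Undoing the tilt gives (b).

For (c), differentiating (10) gives the stated variance and the third cumulant
$$
c_3=-\kappa\,\mathbb E(\lambda+\mu-\ln R)^3+\tilde O(\kappa\eta).
$$
As $\lambda\to\infty$, we get $c_3/\varsigma^2=-\lambda+o(1)$.

Compare the characteristic function of $\Xi-\mathbb E\Xi$ with $e^{-\varsigma^2t^2/2}(1+c_3(\mathrm it)^3/6)$. For $|t|\le(\ln n)/\varsigma$, Taylor's formula bounds the difference by $\tilde O(\kappa t^4+\kappa^2t^6)$. For $(\ln n)/\varsigma\le|t|\le H$, both functions are negligible. To see this, use the $u^2$ term of (11) when $|t|\ln(2/\delta)\le\pi$. Otherwise use periodicity in $u$ and the $v^2$ term.

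Esseen's smoothing inequality [21, Ch. XVI] now gives, uniformly in $a$,
$$
\Pr[\Xi-\mathbb E\Xi\le a\varsigma]=\Phi(a)-\frac{c_3}{6\varsigma^3}(a^2-1)\varphi(a)+\tilde O(1/\kappa)+O\Big(\frac1{H\varsigma}\Big).
$$
The last implied constant is absolute and $H$ is arbitrary, so the error is $o(1/\varsigma)$. Expanding at $a=-z$ proves (c). ∎

### C. The Law Given the Input

Fix $x$ and write
$$
\imath=\ln\frac{(1-\delta)^n}{Q(x)}-K\ln\frac2\delta+T,\qquad T=S-\ln\frac{(1-\delta)^KQ(Y)}{2^KQ(x)}.
$$
Then $|T-S|\le\tilde O(\delta)K$ and $|T|\le L^2K$. By Proposition 1(a) and (5), $T$ is additive over groups of deletions more than $3L$ apart.

Apply Proposition 4 with
$$
a(D)=\Big(\frac{\delta}{1-\delta}\Big)^Ke^{\mathrm iuK+\mathrm ivT}.
$$
A single deletion in a run of length $\ell\le L$ has $T=\ln\ell+\tilde O(\delta)$. The frequencies of the run lengths are controlled by $\Delta(x)$. Consequently,
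$$
\text{(10) holds with }\eta=\delta+\frac{1+\Delta(x)}{\sqrt n}\quad\text{whenever }\Delta(x)\le n^{1/3}.\tag{12}
$$

By (9), $V_x-nV=\tilde O(\delta\sqrt n\,(1+\Delta(x)))$. Typical words exist by Proposition 6(c). Applying Proposition 7(c) to one of them gives the estimate of $V$ in Theorem 1(c). It follows that
$$
\sqrt{V_x}-\sqrt{nV}=\tilde O\big(\sqrt\delta\,(1+\Delta(x))\big).\tag{13}
$$

Define
$$
q=nC-z\sqrt{nV}-\frac{\lambda(z^2-1)}6,\qquad g_k=\frac{q-nC+\lambda(k-\kappa)}{\sigma\sqrt\kappa},\qquad\omega_k=\frac{\varphi(z)\varphi(g_k)}{\sigma\kappa}.
$$
The $g_k$ form a grid of mesh $\lambda/(\sigma\sqrt\kappa)\to0$, so $\sum_k\omega_k=(1+o(1))\omega$.

Call $k$ *central* if $|k-\kappa|\le\sqrt\kappa\ln n$. The number of deletions is central outside a negligible event. Call a level $\alpha$ *near* if $|\alpha-q|\le\kappa^{1/4}$.

**Proposition 8.** Let $x$ be typical.

(a) For central $k$, near $\alpha$ and fixed $h>0$,
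$$
\Pr[K=k,\ \imath\in[\alpha,\alpha+h]]=h\omega_k+o(1/\kappa).
$$

(b) Let $\zeta$ be a fixed random variable with exponentially decaying tails and a continuous distribution function $F$. Let $\theta$ be a fixed continuous function with $\theta(g)=O(1+g^2)$. Then
$$
\mathbb EF\big(\imath-q-\theta(g_K)\big)=1-\varepsilon-\omega\big(\mathbb E\theta(G)+\mathbb E\zeta+o(1)\big).
$$

*Proof.* Propositions 3(b) and 5(c) give $\mathbb E\imath=nC+o(1)$. At the point $K=k$, $\imath=\alpha$, we thus have
$$
G_2=g_k+o(1),\qquad G_1=z+\sigma g_k/\lambda+o(1).
$$
Since $\lambda\to\infty$, it follows that $\varphi(G_1)\varphi(G_2)=\varphi(z)\varphi(g_k)+o(1)$. Proposition 7(a) gives (a).

By Proposition 7(c) and (13), $\Pr[\imath>q]=1-\varepsilon+o(\omega)$. It remains to average
$$
F(t-\theta(g_k))-1_{t>0},\qquad t=\imath-q .
$$
For central $k$ we have $\theta(g_k)=\tilde O(1)$, so levels which are not near contribute negligibly. On near levels, Proposition 7(b) bounds the mass of each unit interval in layer $k$ by $O(e^{-|g_k|}/\kappa)$. Hence the region outside a large fixed square in the $(g_k,t)$ plane contributes an arbitrarily small multiple of $\omega$.

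Inside the square, part (a) applies and the sum over $k$ is a Riemann sum. The claim follows from the identity $\int(F(t-\theta)-1_{t>0})\,dt=-\theta-\mathbb E\zeta$. ∎

We use (b) in one form only. For fixed $\nu\ge0$, put
$$
\omega_k^\nu=\frac{\varphi(z)(\varphi(g_k)+\nu)}{\sigma\kappa}.
$$
Let $M=e^{B+b}$ with $b$ fixed; rounding $M$ has a negligible effect. Then
$$
\ln(M\omega_k^\nu)=q+b+\ln\big(\sqrt{2\pi e}\,(\varphi(g_k)+\nu)\big).
$$
Therefore, for typical $x$,
$$
\mathbb EF\big(\imath-\ln(M\omega_K^\nu)\big)=1-\varepsilon-\omega\big(b+\mathbb E\zeta+e_\nu+o(1)\big),\tag{14}
$$
where $e_\nu=\mathbb E\ln(\sqrt{2\pi e}\,(\varphi(G)+\nu))$. Note that $e_0=0$ and that $e_\nu\to0$ as $\nu\to0$.

### D. The Law Given the Output

For $|y|=n-k$, define
$$
\omega(y,\alpha)=\frac1{1-\delta}\,\mathbb E_{\Pi_y}\big[1_{K=k}\,e^{-(\imath-\alpha)}1_{\imath>\alpha}\big]\le2 .
$$

**Proposition 9.** Let $k$ be central and $X\sim P$. For all $y$ of length $n-k$ outside a set of negligible $Q$-probability, and for all near $\alpha$,
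$$
\omega(y,\alpha)=\omega_k+o(1/\kappa),\qquad \frac{P_Y(y)}{Q(y)}=\Pr[K=k]+o(\kappa^{-1/2}).
$$

*Proof.* Apply Proposition 4 to (6), with the gaps of $y$ as sites. Multiplicativity follows from (5) and Proposition 1(a). The weight of a single gap $j$ is
$$
\frac\delta2\sum_{c\in\{0,1\}}\big(e^{\mathrm iu+\mathrm ivS_{j,c}}-1\big)+\tilde O(\delta^2),
$$
where $S_{j,c}$ is the value of $S$ for one real symbol $c$ inserted there. It equals $\ln\ell$ if that symbol lies in a run of length $\ell\le L$.

By Proposition 3(a) and (c), outside a negligible set of words, the fraction of such pairs $(j,c)$ is $\Pr[R=\ell]+\tilde O(\delta+n^{-1/2})$ for each $\ell\le L$. Hence $(K,S)$ satisfies (10) under $\Pi_y$.

Flipping one bit of $y$ preserves the weights of all sets which avoid $O(L)$ nearby gaps. By Proposition 4 and Cauchy's estimate, it changes $\mathbb E_{\Pi_y}K$ and $\mathbb E_{\Pi_y}S-\ln Q(y)$ by $\tilde O(\delta)$. By Proposition 3(c), outside a negligible set, these two quantities vary with $y$ by only $\tilde O(\delta\sqrt n)=o(\sqrt\kappa)$.

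On the event $K=k$, the variable $\imath$ equals $S-\ln Q(y)$ plus a constant depending on $k$. Proposition 7(a) extends from intervals to the function $e^{-t}1_{t>0}$ by approximation with step functions. It follows that $\omega(y,\alpha)$ is the same for all remaining $y$, up to $o(1/\kappa)$.

We identify this common value by averaging:
$$
\sum_{|y|=n-k}Q(y)\omega(y,\alpha)=\mathbb E\big[1_{K=k}\,e^{-(\imath-\alpha)}1_{\imath>\alpha}\big],\qquad X\sim P.
$$
The right side is $\omega_k+o(1/\kappa)$ by Propositions 6(c) and 8(a). The second claim follows in the same way from the first formula of Proposition 7(a), applied to $\Pi_y(K=k)$. ∎

## V. The Converse Bound

**Proposition 10.** $\ln\mathbf M(n,\delta,\varepsilon)\le B+o(1)$.

*Proof.* Put $\beta(y)=\omega_{n-|y|}+\Omega(y)$ and consider a code of size $M$. For every codeword and deletion set,
$$
p(D)\le M\beta(Y)Q(Y)e^{-S}+p(D)\big(1-M\beta(Y)e^{-\imath}\big)_+ .
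$$
Sum this over the correctly decoded pairs and divide by $M$. Each $y$ is decoded to only one codeword. By Proposition 1(c), the success probability is at most
$$
(1+o(1))\sum_{|y|\le n}Q(y)\beta(y)+\max_x\mathbb E\big[(1-M\beta(Y)e^{-\imath})_+\,\big|\,x\big].\tag{15}
$$
This bound is nonincreasing in $M$, so it suffices to treat $M=e^{B+b}$ with a fixed $b>0$.

By Proposition 6(a), the first term is $(1+o(1))\omega$. We show that the second is at most $1-\varepsilon-\omega(b+1+o(1))$.

For typical $x$, use $\beta(Y)\ge\omega_K$. Then apply (14) with $\nu=0$ and $F(t)=(1-e^{-t})_+$, for which $\mathbb E\zeta=1$.

For atypical $x$, Proposition 6(b) bounds the expectation, up to a negligible term, by
$$
\Pr\Big[\imath>\ln M+\frac{\Delta(x)^2}{4L^5}\Big],\qquad\text{where }\ln M=nC-z\sqrt{nV}+O(\ln n).
$$
Suppose first that $\Delta(x)\le n^{1/3}$. The added term is at least $L\Delta(x)/4$, which dominates both (13) and $O(\ln n)$. The threshold therefore exceeds
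$$
\mathbb E\imath-z\sqrt{V_x}-\lambda(z^2-1)/6+b+1.
$$
Now (12) and Proposition 7(c) give the required bound.

If $\Delta(x)>n^{1/3}$, the added term exceeds $n^{0.6}$. Since $\mathbb E\imath=nC+o(1)$ and $V_x=\tilde O(\kappa)$, Chebyshev's inequality makes the probability $o(1)$.

Thus (15) is at most $1-\varepsilon-\omega(b+o(1))$, which is less than $1-\varepsilon$ for large $n$. ∎

## VI. The Achievability Bounds

### A. The Random Coding Bound

Let $X\sim P$, and let $\xi_1,\xi_2,\xi_3$ be independent standard exponential variables, independent of the channel. Define
$$
p(y,t)=\Pr[W(y|X)>t],\qquad\tilde p(y,t)=\sum_{\substack{(x,D):\ |x|=n\\x\setminus D=y}}P(x)e^{-S}\,1_{p(D)e^S>t}.
$$
The terms with $S=\ln\binom xy$ contribute at most $p(y,t)$. The other terms, summed over $y$ and integrated over $t>0$, give $\Pr[\imath\ne\jmath]$. Hence
$$
\sum_y\int_0^\infty(\tilde p-p)_+\,dt=O(n^{-2}).\tag{16}
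$$

Substitute $t=Q(y)e^\alpha$. The definitions give $\tilde p=e^{-\alpha}\omega(y,\alpha)$, and they show that
$$
\tilde p(y,t)\,dt=Q(y)\,\omega(y,\alpha)\,d\alpha\quad\text{is the law of }(Y,\ \imath-\xi_1).\tag{17}
$$

Call $y$ *good* if $k=n-|y|$ is central, $y$ has no repeat, $\Omega(y)=0$, and the conclusions of Proposition 9 hold for $y$. By Proposition 5(b), $Y$ is good with probability $1-O(n^{-2})$. Fix $\nu>0$. For large $n$, good $y$ and near $\alpha$,
$$
\omega(y,\alpha)\le\omega_k^\nu .\tag{18}
$$

**Proposition 11.** $\ln\mathbf M(n,\delta,\varepsilon)\ge B-\gamma-o(1)$.

*Proof.* Draw $M=e^{B+b}$ independent words from $P$. Replacing duplicates by unused words cannot decrease (2). The mean success probability is thus at least
$$
\frac1M\sum_y\int_0^\infty\big(1-e^{-Mp(y,t)}\big)\,dt .
$$
Put $\phi(s)=(1-e^{-s})/s$, which is decreasing, and put $\alpha=\imath-\xi_1$. By (16) and (17), the displayed quantity is at least
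$$
\mathbb E\,\phi\big(Me^{-\alpha}\omega(Y,\alpha)\big)-O(n^{-2}).
$$

We may replace $\omega(Y,\alpha)$ by $\omega_K^\nu$ at a cost $O(n^{-2})$. For near $\alpha$ this follows from (18). Above the near range, the original integrand is one up to a negligible term. Below it, the new integrand is negligible.

Since $\phi(s)=\Pr[\xi_3>se^{-\xi_2}]$, the new expectation is the left side of (14) for
$$
\zeta=\xi_1-\xi_2-\ln\xi_3,\qquad\mathbb E\zeta=\gamma .
$$
If $b<-\gamma$ and $\nu$ is small, the mean success probability therefore exceeds $1-\varepsilon$ for large $n$. ∎

Propositions 10 and 11 prove Theorem 1(a).

### B. The Greedy Achievability Bound

*Proof of Theorem 1(b).* Let $1-\ell_m$ be the increase of $\tau$ when the greedy procedure extends its code $\mathcal C$ of size $m$. The gain from any given word can only fall as the code grows, so $\ell_m$ is nondecreasing. The greedy code of size $M$ has FER $M^{-1}\sum_{m<M}\ell_m$.

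Take $m=e^{B+b}$ with $b$ fixed. The greedy gain is at least the mean gain from a word $X\sim P$. That mean is the integral of $p(y,t)$ over $t\ge\max_cW(y|c)$, summed over $y$. By (16) and (17),
$$
\ell_m\le\Pr\Big[\imath-\xi_1<\max_{c\in\mathcal C}\jmath(c,Y)\Big]+O(n^{-2}).
$$
Split at the level $\alpha_k=\ln(m\omega_k^\nu)=q+O(1)$, and use the union bound above it:
$$
\ell_m\le\Pr[\imath-\xi_1\le\alpha_K]+\sum_{c\in\mathcal C}\ \sum_{y\text{ good}}Q(y)\int_{\alpha_k<\alpha<\jmath(c,y)}\omega(y,\alpha)\,d\alpha+O(n^{-2}).
$$
By (14) and Proposition 6(c), the first term is $\varepsilon+\omega(b+1+e_\nu+o(1))$.

In the second term, write $Q(y)=W(y|c)e^{-\jmath(c,y)}$. Since $\omega(y,\alpha)\le2$, levels above the near range contribute at most $2me^{-q-\kappa^{1/4}}$ in total, which is negligible. By (18), the remaining part is at most
$$
\max_c\ \mathbb E\big[1_{Y\text{ good}}\ f(\jmath-\alpha_K)\,\big|\,c\big],\qquad f(t)=te^{-t}1_{t>0}.
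$$

For atypical $c$, this is negligible by Proposition 6(b). For typical $c$, Proposition 1(d) allows us to replace $\jmath$ by $\imath$. The function $f$ is the distribution function of $\xi_1$ minus that of $\xi_1+\xi_2$. So (14) bounds the expectation by $(1+o(1))\omega$. Letting $\nu\to0$, we obtain
$$
\ell_m\le\varepsilon+\omega(b+2+o(1)).
$$

Now let $M=e^{B+b_0}$, and apply this at $m=jM/J$ for $j=1,\dots,J$, with $J$ fixed. By monotonicity, the FER is at most
$$
\varepsilon+\omega\Big(b_0+2+\frac1J\sum_{j=1}^J\ln\frac jJ+o(1)\Big).
$$
The average tends to $-1$ as $J\to\infty$. Hence the FER is below $\varepsilon$ for every $b_0<-1$ and all large $n$. ∎

## VII. Comparison with the Layer-Oriented Bound

### A. The Cost of Side Information

*Proof of Theorem 2.* For the upper bound, use (7) with $N=n$ and the standard inequality $H(K)\le\frac12\ln(2\pi e(\kappa+1/12))$.

For the lower bound, use (8). Fix $\nu>0$. By Proposition 9, for good $y$ and large $n$,
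$$
\frac{P_Y(y)}{Q(y)}\le\frac{\varphi((k-\kappa)/\sqrt\kappa)+\nu}{\sqrt\kappa}.
$$
For all other $y$, the ratio is at most $2$. The central limit theorem for $K$ gives
$$
C_n\ge nC+\tfrac12\ln\kappa-\mathbb E\ln(\varphi(G)+\nu)-o(1).
$$
Let $\nu\to0$. ∎

Suppose that the receiver is told the boundaries of blocks of length $m$, where $(m,\delta)$ satisfies (1). By Theorem 2, the capacity rises by $\frac12\ln(2\pi em\delta)+o(1)$ nats per block.

### B. The Cost of Maximal Embedding Numbers

Without side information, the LO-CVB of [1] is
$$
\overline{\mathbf M}_{\rm LO}=\min_\Lambda\frac{\sum_{|y|\in\Lambda}\max_xW(y|x)}{\Pr[|Y|\in\Lambda]-\varepsilon},
$$
where $\Lambda$ ranges over the sets of lengths for which the denominator is positive. Reference [1] asks for efficient upper bounds on the numerator. Even its exact value leaves a large gap.

**Proposition 12.** In the range (1),
$$
\ln\overline{\mathbf M}_{\rm LO}\ge\ln\mathbf M(n,\delta,\varepsilon)+\kappa\big(\ln\ln(1/\delta)-O(1)\big).
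$$

*Proof.* Every admissible $\Lambda$ contains a length $n-k$ with $k$ central. Put $\ell=\lfloor\frac12\log_2(1/\delta)\rfloor$, and cut a uniform word $y$ of that length into blocks of length $\ell+2$.

Each block equals $10^\ell1$ with probability at least $\sqrt\delta/4$. The expected number of such blocks is much larger than $k$, so at least half of all words $y$ have $k$ of them. Lengthening these $k$ runs by one symbol each gives an $x$ with $\binom xy\ge\ell^k$. Hence
$$
\overline{\mathbf M}_{\rm LO}\ge2^{n-k-1}\ell^k\delta^k(1-\delta)^{n-k}.
$$
By Theorem 1 and (4), $\ln\mathbf M=n\ln2-\kappa\ln(1/\delta)+O(\kappa)$. Comparing the two estimates gives the claim. ∎

## VIII. Conclusions

For the binary deletion channel in the range (1), we have determined the maximal code size within a factor $e^\gamma+o(1)$, by a formula which can be evaluated in polynomial time. In this range, greedy codes are within a factor $e+o(1)$ of the optimum. The gap between the two bounds of [1] is therefore almost entirely on the converse side.

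The results are asymptotic. We have not evaluated $A$ or the $o(1)$ terms, and the degree of the polynomial is large, so the theorems do not certify a numerical bound at a particular length. They also do not cover a fixed $\delta$ with $n\to\infty$, because the inversion needs $\delta$ to be small compared with a power of $1/\ln n$. That regime, the corresponding result for insertion channels, and the remaining gap of $\gamma$ nats are left open.
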